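# A One-Moment Proof of the Nondeterministic Convergence of Frank-Wolfe for Trace Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace norm minimization is a standard route to low-rank matrices, and Frank-Wolfe suits it because power iteration can handle the linear subproblem. Zheng proved that, for a convex Lipschitz objective of finite curvature, this combination converges sublinearly in expectation and with high probability, provided that the power iterations are numerous enough and start from independent uniform vectors. This paper gives a short, self-contained proof of his theorem, for both the general matrix space and the positive semidefinite cone.

The proof rests on one inequality. After $K$ power iterations from a uniform start on a nonzero positive semidefinite $n\times n$ matrix, the ratio of the top eigenvalue to the Rayleigh quotient has $K$-th moment at most $n$. The reason is that each eigenvalue contributes at most $1$. The resulting theorem is also stronger: over an infinite horizon, the number of power iterations at step $t$ need only grow linearly in $t$, rather than quadratically.

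## 1 Introduction

Frank-Wolfe minimizes a convex function over a compact convex set by repeatedly minimizing its linearization. Over a trace norm ball, this subproblem asks for a top singular pair. When the pair is estimated by power iteration from a random vector, the subproblem error is random, and so is the convergence guarantee.

### 1.1 State of the art

Jaggi (2013) proved the rate $O(1/t)$ for subproblems solved to a deterministic tolerance. Freund and Grigas (2016, Section 5) bounded the effect of an arbitrary sequence of errors.

The subject of this paper is the main theoretical result of Zheng (2018): his Theorem 3.6.2 and its semidefinite counterpart, Theorem 3.6.3. Each makes three claims: convergence in expectation, with high probability up to a finite horizon, and with high probability over an infinite horizon. A version of the first claim also appears in Zheng, Bellet and Gallinari (2018). Zheng's proof starts with a theorem on abstract stochastic oracles, his Theorem 3.4.3. It then imports two separate estimates from Kuczyński and Woźniakowski (1992), one for the mean error of power iteration and one for its tail, quoted for $n\ge 8$. The difficulty lies in these two estimates.

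Shorter analyses of power iteration are available. The subject goes back to Dixon (1983), and Kireeva and Tropp (2024, Section 3.1) give a streamlined account. Let $\beta_1$ be the component of the initial vector along a top eigenvector. Hajłasz, Musco, Weare and Webber (2026, proof of Proposition 3) bound the relative error after $K$ iterations by
$$\frac{\ln(1/\beta_1^2)}{2K+1}.\tag{1.1}$$
Ene and Nguyen (2026, Section 6) use the logarithm of the squared overlap as a potential function. Substituting (1.1) into Zheng's argument is the shortest existing route that I know. Besides a proof of (1.1), it requires estimates on the law of a coordinate of the $n$-dimensional sphere, to control both the mean and the tail of $\ln(1/\beta_1^2)$. It then treats the three claims separately.

### 1.2 Contributions

- I replace all the estimates on power iteration by one moment bound (Lemma 4.1), which I have not seen stated before. Its proof is Jensen's inequality and the integral $\int_{\mathbb R}a\,(x^2+a^2)^{-1}dx=\pi$. It looks at only two coordinates of the initial vector at a time. It needs no high-dimensional integral, no small-ball estimate, and no splitting of the spectrum.
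- I derive all three claims from one inequality, (4.4), without dividing the failure probability among the steps.

The other ingredients are known. Lemma 2.1 is the usual Frank-Wolfe recursion with the errors kept explicit, as in Freund and Grigas (2016). The device of expanding in an eigenbasis and integrating out the top coordinate comes from Kuczyński and Woźniakowski (1992) and Kireeva and Tropp (2024). The final stopping argument is the maximal inequality of Ville (1939), which Poirion, Pokutta and Takeda (2026) apply to another randomized Frank-Wolfe method.

In the notation of Sections 2 and 3, the required number of power iterations at step $t$ is $L\theta(t+2)/(\delta C)$ times the factor below. No factor of mine exceeds Zheng's, so both of his theorems follow at full strength.

| Guarantee | General, Zheng | General, here | Semidefinite, Zheng | Semidefinite, here |
|---|---|---|---|---|
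| In expectation | $\ln n$ | $\frac12\ln n$ | $2\ln n$ | $2\ln n$ |
| Probability $1-\alpha$, all $t\le T$ | $\ln\frac{nT}{\alpha}$ | $\frac12\ln\frac n\alpha$ | $2\ln\frac{nT}{\alpha}$ | $2\ln\frac n\alpha$ |
| Probability $1-\alpha$, all $t$ | $\ln\frac{n2^t}{\alpha}$ | $\frac12\ln\frac n\alpha$ | $2\ln\frac{n2^t}{\alpha}$ | $2\ln\frac n\alpha$ |

## 2 Deterministic and nondeterministic convergence rates

This section bounds the suboptimality of any run of Frank-Wolfe by an average of its subproblem errors.

Let $f$ be convex and differentiable on a compact convex set $D$, with minimum $f^*$. Let $C<\infty$ be its global curvature, so that
$$f(x+\gamma(s-x))\le f(x)+\gamma\langle s-x,\nabla f(x)\rangle+\tfrac12\gamma^2C\qquad(x,s\in D,\ 0\le\gamma\le1).$$
From a fixed $x_0\in D$, the algorithm chooses $s_t\in D$ and sets $x_{t+1}=x_t+\frac2{t+2}(s_t-x_t)$. Write
$$h_t=f(x_t)-f^*\ge0,\qquad \varepsilon_t=\langle s_t,\nabla f(x_t)\rangle-\min_{s\in D}\langle s,\nabla f(x_t)\rangle\ge0 .$$
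The two guarantees of interest are
$$\mathbb E\,h_t\le\frac{2C(1+\delta)}{t+2}\quad\text{for all }t\ge1,\tag{E}$$
$$\Pr\Big\{h_t\le\frac{2C(1+\delta)}{t+2}\ \text{ for all }t\ge1\Big\}\ge1-\alpha.\tag{P}$$
Guarantee (P) implies its restriction to any finite horizon $1\le t\le T$.

**Lemma 2.1.** *For every run and every $t\ge1$,*
$$h_t\le\frac2{t+2}\Big(C+\frac1t\sum_{j=0}^{t-1}(j+2)\varepsilon_j\Big).\tag{2.1}$$

*Proof.* Convexity gives $\langle s_j-x_j,\nabla f(x_j)\rangle\le\varepsilon_j-h_j$. Insert this into the curvature inequality with $\gamma=2/(j+2)$ and multiply by $(j+2)^2$:
$$(j+1)(j+3)h_{j+1}\le(j+2)^2h_{j+1}\le j(j+2)h_j+2(j+2)\varepsilon_j+2C .$$
Sum over $0\le j<t$ and divide by $t(t+2)$. ∎

*Remark.* Zheng's abstract Theorem 3.4.3 is immediate from (2.1). If $\mathbb E[\varepsilon_t\mid x_t]\le\delta C/(t+2)$ for all $t$, taking expectations gives (E). If the events $\{\varepsilon_t>\delta C/(t+2)\}$ have probabilities at most $\alpha/2,\alpha/4,\dots$, a union bound gives (P). If the first $T$ of them each have probability at most $\alpha/T$, it gives (P) up to horizon $T$. This remark is not used below.

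## 3 Frank-Wolfe for trace norm minimization

This section fixes the two problems and their oracles, which are Zheng's Algorithms 15 and 17 written in closed form.

In both problems, $f$ is convex, differentiable, and $L$-Lipschitz for the trace norm, with global curvature $C$ on $D$. The constants $L,\theta,C,\delta$ are positive and finite. The oracle receives the gradient $G$, an integer $K\ge1$ and a unit vector $b\in\mathbb R^n$. It forms a positive semidefinite matrix $B$ and computes
$$v=B^Kb/\|B^Kb\| .$$
At step $t$ it is called with $G=\nabla f(x_t)$, a prescribed $K=K_t$, and $b=b_t$. The vectors $b_0,b_1,\dots$ are independent and uniform on the unit sphere.

If $B=0$, the oracle returns $0$, which is then an exact solution in both problems. If $B\ne0$, all the denominators are almost surely nonzero.

### 3.1 General matrix space

Here $f$ is defined on $\mathbb R^{m\times n}$ and $D=\{W:\|W\|_{\rm tr}\le\theta\}$. The oracle uses $B=G^TG$ and returns
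$$s=-\theta uv^T,\qquad u=Gv/\|Gv\| .$$
The exact minimum of $\langle\cdot,G\rangle$ on $D$ is $-\theta\sigma$, where $\sigma$ is the largest singular value of $G$. Differentiating $f$ along the outer product of a top singular pair, which has trace norm $1$, shows that $\sigma\le L$.

### 3.2 Positive semidefinite cone

Here $f$ is defined on the positive semidefinite $n\times n$ matrices and $D=\{W\succeq0:\|W\|_{\rm tr}\le\theta\}$. As in Zheng's setting, the gradient is symmetric. Differentiating along $ww^T$ gives $|w^TGw|\le L$ for every unit vector $w$. Hence $B=LI-G$ is positive semidefinite, with largest eigenvalue $\lambda\le2L$. The oracle uses this $B$ and returns
$$s=\begin{cases}\theta vv^T&\text{if }c>L,\\0&\text{if }c\le L,\end{cases}\qquad\text{where }c=\frac{\|B^Kb\|}{\|B^{K-1}b\|}\le\lambda .$$
The exact minimum of $\langle\cdot,G\rangle$ on $D$ is $-\theta(\lambda-L)_+$, where $y_+=\max(y,0)$.

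## 4 Nondeterministic convergence rates for trace norm minimization

This section proves the moment bound and then applies it to each problem.

### 4.1 Power iteration

Let $B\ne0$ be positive semidefinite, with eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $b$ be uniform on the unit sphere, with coordinates $\beta_1,\dots,\beta_n$ in an orthonormal eigenbasis. The squared coordinates of $v=B^Kb/\|B^Kb\|$ are
$$p_i=\frac{a_i^2\beta_i^2}{\sum_ja_j^2\beta_j^2},\qquad\text{where }a_i=(\lambda_i/\lambda)^K .$$
All sums over eigenvalues below omit those equal to zero, for which $p_i=0$. The $p_i$ sum to $1$, and the Rayleigh quotient is $\rho=v^TBv=\sum_ip_i\lambda_i$.

**Lemma 4.1.** *The variable $Z=\sum_ip_i/a_i$ satisfies*
$$(\lambda/\rho)^K\le Z\qquad\text{and}\qquad\mathbb E\,Z\le n.\tag{4.1}$$

*Proof.* The first inequality is Jensen's, for the convex function $y\mapsto(\lambda/y)^K$.

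For the second, it suffices to show that each term of $Z$ has mean at most $1$. The first term is $p_1\le1$. For $i\ge2$, the pair $(\beta_1,\beta_i)$ is rotation invariant in the plane, so $\beta_1/\beta_i$ has the Cauchy density $\frac1{\pi(1+x^2)}\le\frac1\pi$. Keeping only the terms $j=1$ and $j=i$ in the denominator of $p_i$ gives
$$\mathbb E\,\frac{p_i}{a_i}\le\mathbb E\,\frac{a_i}{(\beta_1/\beta_i)^2+a_i^2}\le\frac1\pi\int_{\mathbb R}\frac{a_i\,dx}{x^2+a_i^2}=1.\qquad∎$$

*Remark.* Since $1-y\le\ln(1/y)$, the lemma gives $\mathbb E\,e^{K(1-\rho/\lambda)}\le n$ for every $K$. Integrating (1.1) would give only $\mathbb E\,|\beta_1|^{-2K/(2K+1)}$, which is unbounded in $K$ when $n\ge2$. On the other hand, the tail bound implied by (4.1) has prefactor $n$, where Kuczyński and Woźniakowski obtain $\sqrt n$. Zheng's iteration counts do not exploit that square root, so nothing is lost here.

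### 4.2 General matrix space

**Theorem 4.2.** *In the setting of Section 3.1, let $\alpha\in(0,1]$ and suppose that*
$$K_t\ge\frac{L\theta\,(t+2)\ln(n/\alpha)}{2\delta C}\quad\text{for all }t\ge0 .$$
*Then (E) and (P) hold. In particular, the choice $\alpha=1$ suffices for (E).*

*Proof.* Put $\Lambda=L\theta/2$ and $\ell=\ln(n/\alpha)$, so that the hypothesis reads
$$(t+2)\ell\le\delta C\,K_t/\Lambda.\tag{4.2}$$

*One call of the oracle.* Fix $G\ne0$. Since $\sigma^2=\lambda$ and $\|Gv\|^2=\rho$, the inequality $1-y\le\ln(1/y)$ bounds the error by
$$\varepsilon=\theta\sigma\big(1-\sqrt{\rho/\lambda}\big)\le\Lambda\ln(\lambda/\rho).$$
Lemma 4.1 therefore gives
$$\mathbb E\,e^{K\varepsilon/\Lambda}\le n,\tag{4.3}$$
which also holds when $G=0$.

*The whole run.* If $n=1$, then (4.3) forces every error to vanish almost surely, and (2.1) finishes the proof. So assume $n\ge2$, whence $\ell>0$. Define
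$$M_t=\prod_{j=0}^{t-1}\frac{e^{K_j\varepsilon_j/\Lambda}}{n},\qquad M_0=1 .$$
The gradient at step $t$ depends only on $b_0,\dots,b_{t-1}$, and $b_t$ is independent of these. By (4.3), $(M_t)$ is thus a positive supermartingale. By (4.2),
$$\sum_{j<t}(j+2)\varepsilon_j\le\frac{\delta C}{\ell}\,(t\ln n+\ln M_t),$$
and (2.1) becomes
$$h_t\le\frac{2C}{t+2}\left(1+\delta\,\frac{\ln n+\frac1t\ln M_t}{\ln n+\ln\frac1\alpha}\right).\tag{4.4}$$

Since $\mathbb E\ln M_t\le\ln\mathbb E M_t\le0$, taking expectations in (4.4) gives (E).

Let $\tau$ be the first time at which $M_t>1/\alpha$. Then $\Pr\{\tau\le t\}\le\alpha\,\mathbb E M_{\min(\tau,t)}\le\alpha$ for every $t$. Hence, with probability at least $1-\alpha$, we have $M_t\le1/\alpha$ for all $t$. On that event, the fraction multiplying $\delta$ in (4.4) never exceeds $1$. This gives (P). ∎

This proves Zheng's Theorem 3.6.2, with no restriction on $m$ or $n$.

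### 4.3 Positive semidefinite cone

The only new point is that this oracle tests the last normalizing factor $c$, rather than the Rayleigh quotient.

**Theorem 4.3.** *In the setting of Section 3.2, let $\alpha\in(0,1]$ and suppose that*
$$K_t\ge\frac{2L\theta\,(t+2)\ln(n/\alpha)}{\delta C}\quad\text{for all }t\ge0 .$$
*Then (E) and (P) hold. In particular, the choice $\alpha=1$ suffices for (E).*

*Proof.* The hypothesis is (4.2) with $\Lambda=2L\theta$. The second half of the preceding proof used only (2.1), (4.2), (4.3) and the independence of the initial vectors. It therefore suffices to prove (4.3) for this $\Lambda$. We may assume $B\ne0$.

Expanding in the eigenbasis and applying Jensen's inequality gives
$$c^{-2}=\frac{\|B^{K-1}b\|^2}{\|B^Kb\|^2}\ge\sum_ip_i\lambda_i^{-2}\ge\rho^{-2}.\tag{4.5}$$
So $\rho\ge c$. The value $\langle s,G\rangle$ is $-\theta(\rho-L)$ if $c>L$ and $0$ otherwise, hence at most $-\theta(c-L)_+$ in both cases. Therefore
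$$\varepsilon\le\theta\big[(\lambda-L)_+-(c-L)_+\big]\le\theta(\lambda-c)\le\Lambda(1-c/\lambda).$$

If $K\ge2$, the kernel of $B$ contributes nothing to $B^{K-1}b$, so the first inequality in (4.5) is an equality. Convexity of $y\mapsto y^{K/2}$ then gives
$$e^{K\varepsilon/\Lambda}\le(\lambda/c)^K=\Big(\sum_ip_i(\lambda/\lambda_i)^2\Big)^{K/2}\le Z,$$
and Lemma 4.1 yields (4.3).

If $K=1$, then $c/\lambda\ge|\beta_1|\ge\beta_1^2$. Using $e^y\le1+2y$ on $[0,1]$ and $\mathbb E\beta_1^2=1/n$, we get $\mathbb E\,e^{\varepsilon/\Lambda}\le3-2/n$. This is at most $n$ because $(n-1)(n-2)\ge0$. ∎

This proves Zheng's Theorem 3.6.3.

## 5 Conclusion

Both of Zheng's convergence theorems for trace norm minimization follow from one telescoping sum and the bound $\mathbb E(\lambda/\rho)^K\le n$. Frank-Wolfe needs only an average of its rescaled subproblem errors to be small, so an occasional poor call of the oracle does no harm. This is why the horizon disappears from the iteration count. The symmetric matrix space, which Zheng leaves open, and Lanczos iteration are not treated here.
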